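# Probing a Linearized Feeder of Bounded Degree with $k$ Arbitrary Defects Recovers All but $O(k)$ Lines of Its Reduced Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guarantees for identifying a feeder by inverter probing presume that the feeder is radial, that nothing in it reacts to the probing signal, and that its meters are truthful. One violation can alter every entry of the measured response. This work shows that almost all of the topology can still be recovered. We consider a single-phase feeder of maximum degree $d$ under the linearized distribution flow model, metered only at its probing buses, in which $k$ unknown buses inject unknown powers. These defects may be unbounded and may act with full knowledge of the probing signal. They model closed loops, hidden controllers, tap changers, and false readings. With noiseless data, six random probing actions and a polynomial-time algorithm almost surely recover the reduced grid, including hidden junctions and resistances, except for $O(d^2k)$ lines. The bound is independent of the feeder size. For $d,k\ge3$, no method can guarantee fewer than $(d-2)(k-1)$ errors. If the defects inject only active power, or all lines have the same $x/r$ ratio, five actions and cubic time suffice. In that case the bound also holds for noisy data, with approximate resistances, provided that a resistance range is known and the buses are probed one at a time for long enough.

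**Index Terms**—Distribution grids; fault tolerance; identification; inverter probing.

## I. Introduction

Operators of distribution grids often have incomplete records of their lines, and many methods have been devised to learn feeder topologies from data [2]. An operator who does not know the lines is also unlikely to know every closed tie switch, every local controller, and every faulty meter. It therefore matters how much of a topology can be learned when the model fails at a few unknown places.

Active probing by smart inverters was applied to topology identification by Cavraro and Kekatos [3]. In [1], they recover a radial feeder from the level sets of its voltage responses, and they recover a *reduced grid* when only the probing buses are metered. A mixed-integer formulation for noisy data appears in [4], and passive leaf data are used in [5]. The number of snapshots needed with phasor data at all buses is studied in [6]. The probing guarantees require that other injections stay constant, up to small noise. This requirement is fragile. On a path of $L$ unit lines, the response of bus $i$ to bus $j$ is $\min(i,j)$. If one device holds the voltage at the far end, the response becomes $\min(i,j)-ij/L$. Every entry changes, and averaging does not help.

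Existing robustness results address other kinds of error. Radial dynamical networks can be learned when the corrupted data streams are at least three hops from each other and from the leaves [7]. Latent trees can be learned when a limited number of samples is corrupted [8], and tree metrics can be repaired when few entries are wrong [9]. Reference [11] characterizes what survives sparse corruption when the measurement matrix is known. For circuits in which each line lies on at most one cycle, leaf-to-leaf resistances reveal the unweighted structure up to an equivalence [10]. None of these results covers hidden buses that react arbitrarily to every probing action.

This work makes three contributions. First, it gives a graph algorithm that uses five probing actions and errs on $O(d^2k)$ lines under $k$ arbitrary active-power defects (Section IV). Linear growth in $k$ is unavoidable (Section III). Second, six actions give the same guarantee when the defects also inject reactive power through arbitrary reactances (Section V). Third, the guarantee for active-power defects is extended to noisy data under the protocol of [1] (Section VI). The algorithms need neither the number nor the locations of the defects, and the resistances need not be generic.

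Several ingredients have precedents. Bottom-up merging follows the meter pairing of [12] and recursive grouping [13]. Treating pendant subtrees and chains separately parallels the reductions of [14]. The dimension count is of the kind used in [15]. The new step is to show that many wrong local decisions force many *linearly independent* coincidences in the data, which $k$ defects cannot produce.

## II. Modeling Preliminaries

A feeder is a tree $\mathcal G=(\mathcal N,\mathcal L)$ rooted at the substation $0$, with degrees at most $d$, positive resistances, and arbitrary reactances. The line feeding bus $n$ has impedance $r_n+jx_n$. Under the linearized distribution flow model [16], the voltage magnitude at $n$ responds to active and reactive injections at $m$ with coefficients $R_{nm}$ and $X_{nm}$. These are the total resistance and reactance of the lines shared by the paths from $0$ to $n$ and to $m$. The probing buses form a set $\mathcal P\subseteq\mathcal N\setminus\{0\}$ of size $P\ge1$. Only they are metered.

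The *reduction* of $\mathcal G$ to a set $\mathcal U\ni0$ is obtained in two steps. First delete every subtree containing no bus of $\mathcal U$. Then suppress each bus outside $\mathcal U$ that has one child, adding the two impedances. The target is the reduction $\mathcal G^r$ to $\mathcal P\cup\{0\}$. This is the reduced grid of [1], with the substation retained.

Each probing bus carries its name as a *label*, and other buses are unlabeled. A *matching* of two graphs is a bijection between subsets of their nodes that preserves the set of labels on each node. Two lines *agree* if their endpoints are matched and their resistances are equal.

**Definition 1.** The distance $\operatorname{dist}(\mathcal G^r,\hat{\mathcal G})$ is the minimum, over all matchings, of the number of lines in either graph that agree with no line of the other. The quantity $\operatorname{dist}_\zeta$ is defined likewise, except that an estimate $\hat r$ agrees with $r$ whenever $|\hat r-r|\le\zeta r$.

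Composing matchings shows that $\operatorname{dist}$ obeys the triangle inequality. All constants hidden in $O(\cdot)$ are absolute. Running times count real arithmetic operations.

## III. Grid Probing with Defects

Over $T$ probing actions, bus $m\in\mathcal P$ is commanded to change its active injection by $\boldsymbol\delta_m\in\mathbb R^T$. These vectors are the rows of $\boldsymbol\Delta$. An unknown set $\mathcal S\ni0$ of $k$ buses is *defective*. The voltage changes at bus $n$ form its *signature*

$$
\mathbf v_n=\mathbf z_0+\sum_{m\in\mathcal P}R_{nm}\boldsymbol\delta_m+\sum_{s\in\mathcal S\setminus\{0\}}\left(R_{ns}\mathbf p_s+X_{ns}\mathbf q_s\right).\tag{1}
$$

The set $\mathcal S$, the substation voltage $\mathbf z_0$, and the injections $\mathbf p_s,\mathbf q_s$ are arbitrary and may depend on $\boldsymbol\Delta$. The defects are *active* if all $\mathbf q_s=\mathbf 0$. If all lines have the same $x/r$ ratio, each $\mathbf q_s$ can be absorbed into $\mathbf p_s$, so the defects may be taken as active.

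Model (1) covers the following situations, in any combination.

- A controller, a voltage-dependent load, or a disobedient inverter is one defect.
- In a meshed grid, take $\mathcal G$ to be a spanning tree. Each remaining line acts as two defects, one at each end.
- A tap change on a line is equivalent to opposite injections at its two ends.
- A false meter at $m$ is modeled by moving the label $m$ to a new leaf attached to $m$, and making both buses defective. This changes $O(d)$ lines of $\mathcal G^r$ and raises the degree of $m$ by one.

Some errors are unavoidable.

**Proposition 1.** *Let $d,k\ge3$. There are two arbitrarily large feeders, each with $k$ active defects, that give identical data under every probing signal, and such that every estimate is at distance at least $(d-2)(k-1)$ from one of their reduced grids.*

*Proof:* Take a path $0,h_1,\dots,h_{k-1}$ of defective buses. Attach $d-2$ subtrees to each $h_i$, and probe every bus other than $0$. Let the defects hold all voltages on the path constant. Moving each subtree cyclically to the next $h_i$ leaves the data unchanged. The two feeders are at distance $2(d-2)(k-1)$, and the triangle inequality gives the claim. ∎

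### A. Bundles

The analysis uses the reduction $\mathcal H$ of $\mathcal G$ to $\mathcal P\cup\mathcal S$. It satisfies (1) and has at most $2(P+k)$ buses. Retaining one more bus splits at most one line and adds at most one pendant line. Hence $\operatorname{dist}(\mathcal G^r,\mathcal H)\le4k$, and it suffices to compare estimates with $\mathcal H$. From now on, buses and impedances refer to $\mathcal H$.

Give each bus of $\mathcal P$ a *probing port* and each bus of $\mathcal S$ a *defect port*. The *branches* of a bus are its ports and the subtrees of its children, each with its feeding line. Every branch contains a port. A bus has at most $d+2$ branches, and at least two if it has a child.

**Definition 2.** A *bundle* at bus $n$ is the set $C\subseteq\mathcal P$ of ports in a nonempty collection of branches of $n$ that contain no defect port. It is *complete* at $n$ if the collection includes all branches of $n$. In that case it is also an incomplete bundle at the parent of $n$. The *anchor* $a(C)$ is the unique bus at which $C$ is an incomplete bundle.

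The following fact is immediate.

**(F)** If $C$ and $C'$ are disjoint bundles, then $a(C')$ does not lie in any of the subtrees below $a(C)$ that form $C$.

For $C\subseteq\mathcal P$, put $\mathbf f_C:=\sum_{m\in C}\boldsymbol\delta_m$. For a bundle $C$ and a real *offset* $y$, define

$$
\mathbf u(C,y):=\mathbf v_{a(C)}+y\,\mathbf f_C .\tag{2}
$$

If $C$ is complete at $n$, then (1) gives $\mathbf v_n=\mathbf u(C,r_n)$.

### B. Forms and Tests

Until Section VI, the next assumption is in force.

**Assumption 1.** The data are noiseless, $T\in\{5,6\}$, and $\boldsymbol\Delta$ is drawn, independently of $\mathcal G$, from a distribution with a density.

Almost surely, $\mathbf f_C$ and $\mathbf f_{C'}$ are then linearly independent for all disjoint nonempty sets $C,C'$.

For one probing action, (1) and (2) are linear functions of $P$ probing inputs and $\kappa$ further scalar unknowns. The latter are the substation voltage, the defect injections, and any auxiliary unknowns introduced below. A *form* is a linear function of these $P+\kappa$ variables. It is *valid* if it vanishes on each of the $T$ actual actions.

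A *test* is a hypothetical set of active injections at ports, summing to zero, with all other unknowns set to zero. Tests are used only in proofs. A *ladder* of length $h$ consists of valid forms $\phi_1,\dots,\phi_h$ and tests $\theta_1,\dots,\theta_h$ such that the matrix $[\phi_i(\theta_j)]$ is triangular with nonzero diagonal.

**Lemma 1.** *Fix countably many families of forms, each depending polynomially on at most $T-1$ real parameters. Almost surely, whatever the values of the $\kappa$ unknowns, every ladder of forms from these families has length at most $T\kappa$.*

*Proof:* The forms in a ladder are linearly independent. Fix $h$ families, and let $\boldsymbol\Phi(\omega)$ be the $h\times(P+\kappa)$ matrix of the forms, with $\omega\in\mathbb R^{(T-1)h}$. Let $\mathbf Z\in\mathbb R^{\kappa\times T}$ hold the unknowns. The set

$$
\left\{(\omega,\boldsymbol\Delta,\mathbf Z):\ \operatorname{rank}\boldsymbol\Phi(\omega)=h,\ \ \boldsymbol\Phi(\omega)\begin{bmatrix}\boldsymbol\Delta\\ \mathbf Z\end{bmatrix}=\mathbf 0\right\}
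$$

is empty or a manifold of dimension $(T-1)h+T(P+\kappa-h)=TP+T\kappa-h$. If $h>T\kappa$, its projection onto $\boldsymbol\Delta$ has measure zero. There are countably many such sets. ∎

There are finitely many choices of $\mathcal S$, so one event of probability one serves for all of them. Ladders will often be built as follows.

**(G)** Suppose that each of $h$ tests has a valid form that is nonzero on it, and that each of these forms is nonzero on at most $j$ of the tests. Pick a test and its form, discard all tests on which that form is nonzero, and repeat. This gives a ladder of length at least $h/j$.

## IV. Topology Recovery

This section assumes active defects. The algorithm first merges pendant subtrees and then links the remaining pieces into chains.

The *first stage* maintains a rooted forest. A node $b$ has a signature $\mathbf w_b$, and its *branches* are its labels and its children. Write $C_b$ for the set of labels in its subtree, and $\mathbf f_b:=\mathbf f_{C_b}$. The forest is *consistent* if, for every label $m$ and every child $c$ of each node $b$,

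$$
\mathbf v_m=\mathbf w_b,\qquad \mathbf w_c-\mathbf w_b=r\,\mathbf f_c\ \text{ for some } r>0.\tag{3}
$$

The value $r$ is the resistance assigned to the line $(c,b)$. A *merger* replaces two roots by one new root. Each old root either becomes a child of the new root, or hands its branches to the new root and disappears. A merger is *permitted* if the new signature can be chosen so that (3) holds. That signature must lie on both straight lines $\mathbf w_b+\mathbb R\mathbf f_b$ of the old roots, so it is unique.

In the *second stage*, a *triple* for a root $b$ consists of two other roots $b'\ne b''$, called its *ends*, a weight $\alpha\in(0,1)$, and numbers $t,t',t''\ge0$ with

$$
\mathbf w_b-t\,\mathbf f_b=\alpha(\mathbf w_{b'}-t'\mathbf f_{b'})+(1-\alpha)(\mathbf w_{b''}-t''\mathbf f_{b''}).\tag{4}
$$

For given roots, this is a linear feasibility problem in $\alpha$, $t$, $\alpha t'$, and $(1-\alpha)t''$.

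> **Algorithm 1: Merge&Link**
>
> 1. Create one node with label $m$ and signature $\mathbf v_m$ for each $m\in\mathcal P$.
> 2. Perform permitted mergers, in any order, until none is left.
> 3. Choose one triple for each root that has one. Call two roots *linked* if each is an end of the other's triple.
> 4. For each linked root $b$, take the triple of any root linked to $b$. Let $s_b$ be the number $t'$ or $t''$ that this triple assigns to $b$. If $s_b=0$, the *junction* of $b$ is $b$ itself. Otherwise it is a new node joined to $b$ by resistance $s_b$.
> 5. Join the junctions of each linked pair $b,b'$ by resistance $(t-s_b)/\alpha$, if this is positive. Here $t$ and the weight $\alpha$ of $b'$ come from the triple of $b$, and either root may play the role of $b$.
> 6. Output the resulting graph $\hat{\mathcal G}$.

**Theorem 1.** *Let Assumption 1 hold with $T=5$. Almost surely, for every $k$, every set of $k$ active defects, and all their signals, Algorithm 1 runs in $O(P^3)$ operations and returns a graph with $\operatorname{dist}(\mathcal G^r,\hat{\mathcal G})=O(d^2k)$.*

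The difficulty is that the defects can make a wrong merger look correct, and the wrong node can then take part in further mergers. The rest of this section shows that such errors do not multiply.

### A. The First Stage

Soundness is defined recursively. A branch of a forest node is *sound* if it is a label or a sound child. A node is *sound* if all its branches are sound and their label sets are bundles with a common anchor. The label set of a sound node is then a bundle. By the anchor of a sound branch or node we mean the anchor of its label set.

**Lemma 2.** *Let $b$ be a node of the forest.*

1. *Every sound branch of $b$, with label set $C$, has an offset $y$ such that $\mathbf w_b=\mathbf u(C,y)$. If $y=0$, this branch is a copy of a branch of $a(C)$, with the same labels and resistances.*
2. *If two sound branches of $b$ have the same anchor, both offsets are zero.*
3. *If $b$ is sound, its subtree is a copy of a bus $n$ with some of its branches, and $\mathbf w_b=\mathbf v_n$.*

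*Proof:* Use induction on the height of $b$. For a label $m$, the offset is $r_m$ if $\{m\}$ is complete at $m$, and zero otherwise. Now take a sound child that copies bus $n$ and is attached by resistance $r$. Its offset is $r_n-r$ if its bundle is complete at $n$, and $-r$ otherwise. This proves 1). Claim 2) follows from the independence of $\mathbf f_C$ and $\mathbf f_{C'}$. Claim 3) is trivial for an initial node. Every other node has at least two branches, so 1) and 2) apply. ∎

Consider the forest after Step 2. At each unsound node, group the sound branches by anchor. The label set of each group is a bundle, called a *piece held* by that node. A sound root holds its entire label set as one piece. The pieces partition $\mathcal P$ and have three properties.

**(P1)** If $b$ holds $C$, then $\mathbf w_b=\mathbf u(C,y)$ for some $y$. If $b$ is unsound and $y=0$, the group copies the branches of $a(C)$ that form $C$. If $b$ is a sound root, then either it copies $a(C)$ and $y=0$, or it copies a child $n$ of $a(C)$ and $y=r_n$. All of this follows from Lemma 2.

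**(P2)** Whatever its offset, a piece is reproduced up to $O(d)$ lines. Indeed, a piece other than a single label is a copy of some branches of one bus, possibly with one extra line on top. Match all nodes strictly below that copied bus.

**(P3)** Sound roots have distinct anchors. Two with anchor $n$ could be merged into a node with signature $\mathbf v_n$.

The next lemma, proved in the Appendix, shows that wrong mergers at different places are largely independent.

**Lemma 3.** *Let $C_1,C_1',\dots,C_h,C_h'$ be disjoint bundles with $2h$ distinct anchors. If the forms $\phi_j=\mathbf u(C_j,y_j)-\mathbf u(C_j',y_j')$ are valid, then $\lfloor h/2\rfloor$ of them form a ladder. Each test sends one unit along a path of $O(\log(P+k))$ lines. Each diagonal entry is at least the resistance of some line in magnitude.*

Call an unsound node *regular* if it has exactly one unsound child and holds exactly one piece, and *irregular* otherwise. A *run* is a maximal path of regular nodes.

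**Lemma 4.** *The irregular nodes, the pieces they hold, the unsound roots, and the runs all number $O(dk)$.*

*Proof:* Call two sound branches of one node a *false pair* if their anchors differ. By Lemma 2, a false pair gives a valid form of the type in Lemma 3. Sound branches of unsound nodes have disjoint label sets. Take a maximal collection of false pairs whose anchors are all distinct. Lemmas 1 and 3, with $\kappa=O(k)$, show that these anchors form a set $U$ of size $O(k)$.

By maximality, every false pair has an anchor in $U$. So a node holding $j\ge2$ pieces has at least $j-1$ sound branches anchored in $U$. A bus anchors at most $d+2$ disjoint bundles. Hence such nodes and their pieces number $O(dk)$.

An unsound node without unsound children holds at least two pieces. The forest of unsound nodes thus has $O(dk)$ leaves, and therefore $O(dk)$ roots and branching nodes. A node with exactly one unsound child holds at least one piece, so all irregular nodes have been counted. Finally, each run lies directly above a different irregular node. ∎

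Let $b_1,\dots,b_L$ be a run, listed upward. Let $C_l$ be its pieces, let $\mathbf w_{b_l}=\mathbf u(C_l,y_l)$, and let $s_l$ be the resistance between $b_l$ and $b_{l+1}$. For $1<l<L$, put $\sigma_l:=s_{l-1}s_l/(s_{l-1}+s_l)$ and $\alpha_l:=\sigma_l/s_{l-1}$. Since $\mathbf f_{b_l}-\mathbf f_{b_{l-1}}=\mathbf f_{C_l}$, equation (3) shows that

$$
\psi_l:=\mathbf u(C_l,y_l-\sigma_l)-\alpha_l\mathbf u(C_{l-1},y_{l-1})-(1-\alpha_l)\mathbf u(C_{l+1},y_{l+1})\tag{5}
$$

is valid. This form involves only three bundles and four parameters, however wrong the forest is below the run.

Call a piece *exceptional* if it is held by an irregular node, or by one of the first three or last three nodes of a run. There are $O(dk)$ exceptional pieces. The forms (5) yield the next result, proved in the Appendix.

**Lemma 5.** *Only $O(dk)$ pieces share their anchor with another piece.*

### B. The Second Stage

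The *trunk* is the union of the paths in $\mathcal H$ from $0$ to the defects and to the anchors of the pieces. By (F), each branch of a trunk bus is a defect port, continues the trunk, or belongs to a piece anchored at that bus. A trunk bus is *plain* if it is not defective, has one child in the trunk, and anchors exactly one piece.

A non-defective leaf of the trunk anchors at least two pieces, because no piece is complete at its anchor. By Lemma 5, the trunk has $O(dk)$ leaves. A non-defective bus with one child in the trunk has a second branch, so it anchors a piece. Hence only $O(dk)$ trunk buses are not plain, and the plain buses form $O(dk)$ paths, called *chains*.

Number the buses of a chain upward by consecutive integers. Write $D_n$ for the piece anchored at $n$, and $r_{n,n\pm1}$ for the adjacent resistances. Let $\rho_n$ be their parallel combination. For an interior bus of a chain, flow balance gives

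$$
\mathbf u(D_n,-\rho_n)-\frac{\rho_n}{r_{n,n-1}}\mathbf v_{n-1}-\frac{\rho_n}{r_{n,n+1}}\mathbf v_{n+1}=\mathbf 0.\tag{6}
$$

A *triple form* is an expression $\mathbf u(C,y)-\alpha\mathbf u(C',y')-(1-\alpha)\mathbf u(C'',y'')$, with distinct pieces and $0<\alpha<1$. Its first term is the *middle* term. Any term may instead be $\mathbf w_b+y\mathbf f_b$ for an unsound root $b$. The two vectors $\mathbf w_b,\mathbf f_b$ are then treated as auxiliary unknowns, so $\kappa=O(dk)$ by Lemma 4. Both (4) and (5) give valid triple forms.

For an interior chain bus $j$, let the test $\theta_j$ inject one unit at a port of $D_j$ and withdraw $\rho_j/r_{j,j\pm1}$ at a port of each $D_{j\pm1}$. It produces voltage $\rho_j$ at $j$ and zero on the rest of the trunk. Therefore

$$
\mathbf u(D_i,y)(\theta_j)=\begin{cases}\rho_i+y,& i=j,\\ -y\rho_j/r_{ij},&|i-j|=1,\end{cases}\tag{7}
$$

and all other terms vanish on $\theta_j$. Call $j$ *suspect* if some valid triple form is nonzero on $\theta_j$. A triple form is nonzero on at most nine of these tests. By (G) and Lemma 1, there are at most $9T\kappa=O(dk)$ suspect buses.

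**Lemma 6.** *Suppose all trunk buses within distance six of $n$ are plain and not suspect. Then any valid triple form involving $D_n$ consists of the pieces of three consecutive chain buses, with the middle term at the middle bus. Its two end offsets are zero. If $y$ is its middle offset and $\alpha$ is the weight of an end, the line to that end has resistance $-y/\alpha$.*

*Proof:* Consider the anchors of the form that can be reached from $n$ by steps of length at most two between anchors. They lie within distance four of $n$. Let $i$ and $i'$ be the first and the last of them. Write $\lambda_j$ and $y_j$ for the coefficient and the offset at anchor $j$.

The form vanishes on the tests $\theta_{i-1},\dots,\theta_{i'+1}$, and no other terms contribute to them. By (7), the two outermost tests give $y_i=y_{i'}=0$. The tests $\theta_i$ and $\theta_{i'}$ then give

$$
\lambda_i=\frac{\lambda_{i+1}y_{i+1}}{r_{i,i+1}},\qquad \lambda_{i'}=\frac{\lambda_{i'-1}y_{i'-1}}{r_{i',i'-1}},\tag{8}
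$$

where absent terms are read as zero. So $i+1$ and $i'-1$ are anchors with nonzero offsets, and they differ from $i$ and $i'$. There are at most three anchors, so $i+1=i'-1$. By (8), $\lambda_i$ and $\lambda_{i'}$ have the same sign. They are therefore the two negative coefficients, and $\lambda_{i+1}=1$. The resistances follow from (8). ∎

*Proof of Theorem 1:* Call a trunk bus *bad* if it is not plain, is suspect, or anchors an exceptional piece. Call it *safe* if its distance from every bad bus exceeds eight. There are $O(dk)$ bad buses and $O(dk)$ chains. So the unsafe buses and the trunk lines incident to them number $O(dk)$. By Lemma 5, so do the pieces they anchor. Fix a safe bus $n$.

*Case I: $D_n$ is held by a node $b_l$ of a run.* Lemma 6 applied to $\psi_l$ shows that the two neighbors of $b_l$ hold $D_{n-1}$ and $D_{n+1}$. Applied to $\psi_{l+1}$, it gives $y_l=0$. By (P1), $b_l$ with its piece is a copy of $n$ with $D_n$. The middle offset of $\psi_l$ is $-\sigma_l$. So the two true resistances are $\sigma_l/\alpha_l=s_{l-1}$ and $\sigma_l/(1-\alpha_l)=s_l$. Match $n$ with $b_l$.

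*Case II: $D_n$ is held by a sound root $b$.* Lemma 6 also applies at $n\pm1$ and $n\pm2$, whose pieces are not exceptional. If one of these pieces were held in a run, its chain neighbors would be too, and eventually so would $D_n$. Hence all five pieces are held by sound roots.

By (6) and (P1), the roots at $n-1$, $n$, and $n+1$ have triples. By Lemma 6, any triples chosen for them are those given by (6). So $b$ is linked exactly to the roots at $n\pm1$. Its junction copies $n$, and the resistances computed at $b$ in Step 5 are correct. Match $n$ with this junction.

All pieces with safe anchors and all trunk lines between safe buses are now matched without error. By (P2), the other pieces cost $O(d)\cdot O(dk)$ lines. Only $O(dk)$ trunk lines remain.

The remaining output lines are of two kinds. Lines between unsound nodes fail only if their lower node is unmatched or they correspond to a trunk line with an unsafe end. There are $O(dk)$ of these. Lines added in Steps 4 and 5 fail only at roots that are unsound or have unsafe anchors, and each such root has at most three. The total is $O(d^2k)$.

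Step 2 examines $O(P^2)$ pairs, and Step 3 solves $O(P^3)$ problems of constant size. ∎

## V. Topology Recovery with Reactive Defects

Reactive injections do not flow through the branches of a bundle. So Lemmas 2–6 remain true, with the $\mathbf q_s$ included among the unknowns. Only (6) changes. Its right-hand side becomes

$$
\rho_n\left(\frac{x_{n,n+1}}{r_{n,n+1}}-\frac{x_{n,n-1}}{r_{n,n-1}}\right)\mathbf q^\star,\tag{9}
$$

where $\mathbf q^\star$ is the total reactive injection below the chain. This vector is unknown, but it is the same along the whole chain.

Define a *$\mathbf q$-triple* by requiring (4) to hold up to a multiple of $\mathbf q$. Algorithm 2 is Algorithm 1 with the following choice of triples in Step 3.

> **Algorithm 2: Choice of triples under reactive defects**
>
> 1. Give an ordinary triple to every root that has one. Set $\mathcal Q=\emptyset$.
> 2. While some $\mathbf q$ provides $\mathbf q$-triples for at least $1000$ roots that have no triple yet, add $\mathbf q$ to $\mathcal Q$ and give a $\mathbf q$-triple to every such root.

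**Theorem 2.** *Let Assumption 1 hold with $T=6$. Almost surely, for every $k$, every set of $k$ defects, and all their active and reactive signals, Algorithm 2 runs in polynomial time and returns a graph with $\operatorname{dist}(\mathcal G^r,\hat{\mathcal G})=O(d^2k)$.*

*Proof:* Treat each vector of $\mathcal Q$ as an auxiliary unknown, and let a triple form include a multiple of one of them. Triple forms now have five parameters, so Lemma 1 applies with $T=6$ and $\kappa=O(dk)+|\mathcal Q|$. Lemma 6 is unchanged, because tests set auxiliary unknowns to zero.

There are at most $54\kappa$ suspect buses, and each makes at most $17$ further buses unsafe. By (P3), at most $O(dk)+918|\mathcal Q|$ roots are unsound or have unsafe anchors.

Suppose $\mathbf q\in\mathcal Q$ serves a sound root with a safe anchor. By Lemma 6, the triple has the pieces, offsets, and weights of (6), so its residual is (9). The residual is nonzero, since the root had no ordinary triple. Hence $\mathbf q$ is parallel to the vector $\mathbf q^\star$ of that chain. No two vectors of $\mathcal Q$ are parallel, so only $O(dk)$ of them are of this kind. Each of the others serves at least $1000$ new roots that are unsound or have unsafe anchors. Thus

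$$
1000\left(|\mathcal Q|-O(dk)\right)\le O(dk)+918|\mathcal Q|,
$$

which gives $|\mathcal Q|=O(dk)$.

Finally, consider the interior buses $n$ of one chain for which $D_{n-1},D_n,D_{n+1}$ are held by sound roots. All of them have $\mathbf q^\star$-triples, so fewer than $1000$ are left without a triple. Declare these $O(dk)$ buses bad as well. The proof of Theorem 1 now applies.

For three fixed roots, the possible residuals of (4) form a polyhedral set with a description of constant size. So the vectors $\mathbf q$ that serve them are described by a constant number of linear inequalities. The resulting $O(P^3)$ hyperplanes divide $\mathbb R^6$ into polynomially many faces, and it suffices to try one $\mathbf q$ from each. ∎

In particular, consider a linearized meshed grid with $\ell$ independent loops and no other defect. The output agrees with the reduced grid of any spanning tree in all but $O(d^2(\ell+1))$ lines. The loops may be short and may overlap.

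## VI. Topology Recovery with Noisy Data

Adopt the protocol of [1]. Each bus $m$ probes alone, with amplitude $A_m$, for $T_m$ periods. The responses are averaged and divided by $A_m$. The defects may behave differently in every period. The averaged data satisfy

$$
\|\hat{\mathbf v}_m-\mathbf v_m\|_\infty\le\varepsilon,\qquad m\in\mathcal P,\tag{10}
$$

where $\mathbf v_m\in\mathbb R^P$ obeys (1) with $\boldsymbol\Delta=\mathbf I$, and $\varepsilon$ bounds the averaged noise. Now $\mathbf f_C$ is the indicator vector of $C$.

The operator chooses a range $[r_{\min},r_{\max}]$. Put $\beta:=r_{\max}/r_{\min}$ and $\gamma:=1/(2\beta)$. Algorithm 1 is run on the $\hat{\mathbf v}_m$ with four changes.

1. Equations (3) and (4) need hold only up to $2\varepsilon$ in each entry.
2. Resistances in (3) must lie in $[r_{\min},r_{\max}]$. In (4), $\alpha\in[\gamma,1-\gamma]$ and $t,t',t''\le2r_{\max}$.
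3. When roots $b,b'$ are merged, the new signature equals $\mathbf w_{b'}$ on the entries in $C_b$ and $\mathbf w_b$ elsewhere. The resistances to the children of the new root are chosen afresh.
4. The junction of $b$ is $b$ itself whenever $s_b<r_{\min}/2$.

Because of the third change, every entry of every signature is an averaged reading. Errors therefore do not accumulate with depth.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Suppose there are $k$ active defects, and all but at most $k$ lines of $\mathcal G^r$ have resistances in $[r_{\min},r_{\max}]$. Let $0<\zeta\le1$, and suppose (10) holds with a known*

$$
\varepsilon\le\frac{c_0\,\zeta^2\,r_{\min}}{\beta^7d^2k^2\log(P+k)}.\tag{11}
$$

*Then the modified algorithm runs in polynomial time and returns a graph with $\operatorname{dist}_\zeta(\mathcal G^r,\hat{\mathcal G})=O(d^2k)$.*

The proof is in the Appendix. Suppose the noise in each reading is zero-mean Gaussian with variance at most $\sigma^2$, independently over time. A union bound gives (10) with probability at least $1-\pi_0$ whenever

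$$
A_m\sqrt{T_m}\ge\frac{\sigma}{\varepsilon}\sqrt{2\ln(2P^2/\pi_0)}.
$$

The guideline of [1] is $A_m\sqrt{T_m}\ge16\sigma/r_{\min}$. For fixed $\zeta$ and $\pi_0$, tolerance to defects thus costs a factor polynomial in $d$, $k$, $\beta$, and $\log P$.

## VII. Conclusions

On a linearized single-phase feeder of bounded degree, $k$ arbitrary defects cost $\Theta(k)$ lines of the reduced grid in the worst case, although they may corrupt every measured response. Six noiseless probing actions attain this order. For active defects it is also attained from noisy data.

The results have limits. The algorithms do not say which lines are wrong, and their output need not be a tree. The constants are large and have not been optimized, the search in Algorithm 2 has a high polynomial degree, and no numerical tests are reported. Open questions include the factor $d$ between the upper and lower bounds, noisy data with reactive defects, and multiphase or nonlinear models.

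## Appendix

**Proof of Lemma 3.** For $h\ge2$, we find a test that is nonzero on some $\phi_j$ and vanishes on all other forms except at most one. Removing two forms and repeating gives the ladder. In this proof, anchors and bundles refer only to the forms still present.

Let $g$ be a deepest bus whose subtree contains anchors of two different forms. At least one of these forms, $\phi_j$, has an anchor in a child branch $B$ of $g$. Then $B$ contains no anchor of another form. The second form $\phi_i$ has an anchor either in another child branch $B'$, or at $g$. In the latter case, let $B'$ be a branch in the bundle anchored at $g$. In both cases, by (F), any anchor or bundle port in $B'$ belongs to $\phi_i$.

Let $a$ be a deepest anchor in $B$, and let $a'$ be the other anchor of $\phi_j$. Some branch of $a$ is not part of the bundle anchored there. Choose a port $\pi$ in that branch. By (F) and the choice of $a$, this port lies in no bundle.

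If $a$ is more than two lines below $g$, consider its parent and grandparent. Each has a side branch not containing $a$. For at least one of them, $a'$ is neither that bus nor in its side branch. By (F), this side branch contains no anchor and no bundle port. Replace $g$ and $B'$ by that bus and that branch.

Choose a port $\pi'$ in $B'$. A bus without ports has at least two children. So descending always into a smallest subtree reaches a port within $O(\log(P+k))$ lines. Choose both $\pi$ and $\pi'$ in this way.

Send one unit from $\pi$ to $\pi'$. Voltages vanish outside $B'$ and the branch of $g$ containing $a$. So only $\phi_j$ and $\phi_i$ can be nonzero. Neither port is in a bundle of $\phi_j$, so its value is $\pm(v_a-v_{a'})$. Since $a'$ is outside the subtree of $a$, we have $v_a-v_{a'}\ge r_a$. ∎

**Proof of Lemma 5.** If $h$ pieces share anchors, they contain at least $h/3$ disjoint pairs with a common anchor. Discard the $O(dk)$ pairs containing an exceptional piece. By (P3), each remaining pair contains a piece $C_i$ of a run, with $4\le i\le L-3$. Let $C'$ be its partner.

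Let the test $\theta$ send one unit from a port of $C_i$ to a port of $C'$. By (F), all anchors of pieces have zero voltage. The forms (5) are symmetric under reversing the run, so we may assume $C'\notin\{C_{i-1},C_{i-2}\}$. Then

$$
\psi_{i-1}(\theta)=-(1-\alpha_{i-1})y_i .
$$

If $C'\ne C_{i+1}$, then $\psi_i(\theta)=y_i-\sigma_i$. If $C'=C_{i+1}$, then

$$
\psi_i(\theta)=y_i+(1-\alpha_i)y_{i+1}-\sigma_i,\qquad \psi_{i+2}(\theta)=\alpha_{i+2}y_{i+1}.
$$

Since $\sigma_i>0$, one of these values is nonzero. Each form (5) involves three pieces, so it is nonzero on the tests of at most three pairs. By (G) and Lemma 1, only $O(k)$ pairs remain. ∎

**Proof of Theorem 3.** At most $4k$ lines of $\mathcal H$ have resistances outside the range. Reset these resistances to $r_{\min}$, and make their endpoints defective, with opposite injections that preserve the voltage drops. All signatures are unchanged, and $k$ grows by a constant factor. So we may assume that all resistances of $\mathcal H$ are in the range. Norms below are maximum norms. Put

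$$
\xi:=\zeta\gamma r_{\min}/8,\qquad \eta:=\gamma^2\xi .
$$

For small $c_0$, (11) gives $6\varepsilon\le\xi$. We now establish quantitative versions of the steps in Section IV.

*1) Sound nodes.* We claim, by induction over mergers, that a sound node $b$ copies a bus $n$ with some of its branches, that its resistances have errors at most $6\varepsilon$, and that $\|\mathbf w_b-\mathbf v_n\|\le\varepsilon$.

Give each sound branch of a new node $b$ the offset $y$ listed in the proof of Lemma 2. Then $|y|\le r_{\max}$ and $\|\mathbf w_b-\mathbf u(C,y)\|\le3\varepsilon$. If $|y|<r_{\min}$, the branch is a copy of a branch of $a(C)$, with error $|y|$ in its top resistance.

Suppose two sound branches have the same anchor $n$. Their indicator vectors have disjoint supports. So both offsets are at most $6\varepsilon$ in magnitude, and $\|\mathbf w_b-\mathbf v_n\|\le3\varepsilon$.

If $b$ is sound, each merged root is therefore a copy of $n$ or of a child of $n$. Outside its own label set, its signature is within $\varepsilon$ of $\mathbf v_n$. The third change then gives $\|\mathbf w_b-\mathbf v_n\|\le\varepsilon$, which proves the claim.

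The same calculation shows that two sound roots with a common anchor can be merged using the true resistances. Thus (P3) holds, and (P2) holds with resistance errors at most $6\varepsilon$. Property (P1) holds with signature error $3\varepsilon$, or $\varepsilon$ for a sound root. Its condition $y=0$ becomes $|y|\le\xi$, and the resistance errors are then at most $\xi$.

*2) Ladders.* Call a form valid if its value on the actual signatures has norm at most $8\varepsilon$, its offsets are at most $2r_{\max}$ in magnitude, and its weights lie in $[\gamma,1-\gamma]$. False pairs have residual at most $6\varepsilon$, the forms (5) at most $8\varepsilon$, and chosen triples at most $4\varepsilon$. So all of them are valid.

Require the diagonal entries of a ladder to be at least $\eta$ in magnitude. In all the ladders used, the entries are bounded by $M=O(r_{\max}\log(P+k))$, and each test has total absolute injection two.

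Split a form into its probing part $\boldsymbol\phi_\delta$ and its remaining part $\boldsymbol\phi_z$, and split a test likewise. Validity gives $\|\boldsymbol\phi_\delta+\boldsymbol\phi_z\mathbf Z\|\le8\varepsilon$, and

$$
\phi(\theta)=(\boldsymbol\phi_\delta+\boldsymbol\phi_z\mathbf Z)\boldsymbol\theta_\delta+\boldsymbol\phi_z(\boldsymbol\theta_z-\mathbf Z\boldsymbol\theta_\delta).
$$

So the matrix of a ladder of length $2\kappa$ is entrywise within $16\varepsilon$ of a matrix of rank at most $\kappa$. Its $\kappa$ smallest singular values are at most $32\kappa\varepsilon$, and the others are at most $2\kappa M$. Its determinant is at least $\eta^{2\kappa}$ in magnitude. Hence

$$
\eta^2\le64\kappa^2M\varepsilon .
$$

For $\kappa=O(dk)$ and small $c_0$, this contradicts (11). So ladders have length less than $2\kappa$, which replaces Lemma 1.

*3) Lemmas 4 and 5.* The diagonal entries in Lemma 3 are at least $r_{\min}\ge\eta$, so Lemma 4 holds. In the proof of Lemma 5, $\sigma_i\ge r_{\min}/2$. So at least one of $|y_i|$, $|\psi_i(\theta)|$, and (when $C'=C_{i+1}$) $|y_{i+1}|$ is at least $r_{\min}/6$. One of the listed forms therefore has magnitude at least $\gamma r_{\min}/6\ge\eta$, and Lemma 5 holds.

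*4) Lemma 6.* Call $j$ suspect if some valid triple form has magnitude at least $\eta$ on $\theta_j$. By (G), there are $O(dk)$ suspect buses. The magnitudes $|\lambda_j|$ and the ratios $\rho_j/r_{ij}$ lie in $[\gamma,1]$. So the outermost tests give $|y_i|,|y_{i'}|\le\xi$. The equations (8) then hold up to

$$
\frac{\eta+\xi}{r_{\min}/2}\le\frac{3\zeta\gamma}{8}.
$$

If $i+1$ were not an anchor, or were equal to $i'$, the first right-hand side in (8) would be at most $\xi/r_{\min}\le\gamma/8$ in magnitude. This contradicts $|\lambda_i|\ge\gamma$. The same argument applies to $i'-1$, so the three anchors are consecutive.

The error in (8) is below $\gamma$, so the sign argument still identifies the middle term. Moreover, $-y/\alpha$ is within $3\zeta r/8$ of the true resistance $r$.

*5) Conclusion.* The true triples (6) satisfy the modified version of (4). So Cases I and II identify the same nodes and lines as before. The run node or junction matched to a safe bus has an offset $y^\star$ with $|y^\star|\le\xi$, because it appears as an end of a neighboring triple. In particular, the threshold $r_{\min}/2$ selects the correct junction.

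In both cases, the output resistance of a trunk line is $(y^\star-y)/\alpha$. Its error is at most $3\zeta r/8+\xi/\gamma\le\zeta r$. The count of unmatched lines is unchanged. Every step solves linear feasibility problems of polynomial size. ∎
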